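\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\P{\mathbb P}\def\E{\mathbb E}
\def\WW{\mathcal W}\def\vt{\vartheta}\def\e{\varepsilon}
\def\tP{\widetilde{\mathbb P}}\def\tE{\widetilde{\mathbb E}}

\begin{document}

\title[Range of conditional strong large deviations]{The range of validity of the conditional strong large deviation formula for randomly weighted sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bovier and Mayer proved a Bahadur--Rao formula for $S_n=\sum_{j\le n}W_jZ_j$, conditionally on the i.i.d.\ weights $W_j$, for bounded tilts and under smoothness and moment assumptions. We ask how far it extends. For bounded tilts, under one integrability condition, it holds uniformly if and only if there is no lattice obstruction. For bounded $Z_j$ whose law is doubling at the ends of its support, and arbitrary i.i.d.\ weights, we give a necessary and sufficient condition for it to hold in probability whenever the expected tilted variance diverges. For finitely-valued $Z_j$ and nonnegative square-integrable weights with a power-like density at their lower endpoint $w_0$, we find the exact range of validity. If $w_0>0$, it ends at distance of order $\log^2n$ from the maximum of $S_n$. For nonnegative $Z_j$ with gamma-like tails and nonnegative weights with a thin, regular upper tail, the prefactor changes by an explicit constant above a critical level.
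\end{abstract}

\maketitle

\section{Introduction and Results}

Consider two independent sequences of real random variables, the summands $(Z_j)_{j\ge1}$ and the weights $(W_j)_{j\ge1}$. Both are i.i.d., except in Theorem \ref{bulk}, where the weights may be dependent. Put $\WW\equiv\sigma(W_j,j\ge1)$ and
\begin{equation}
S_n\equiv\sum_{j=1}^nW_jZ_j .
\end{equation}
Bovier and Mayer \cite{BM} determined $\P(S_n\ge an|\WW)$ up to a factor $1+o(1)$ when the exponential tilt needed to reach the level $an$ stays in a compact subset of $(0,\infty)$. We first replace their smoothness hypothesis by the optimal one. Our main results, Theorems \ref{whole}, \ref{exact} and \ref{cond}, then concern the levels outside this regime.

Throughout, $Z\equiv Z_1$ is not constant, $W\equiv W_1$ satisfies $\P(W\ne0)>0$, and $M(s)\equiv\E e^{sZ}$ is finite near $0$. On the interior $\mathcal O$ of $\{M<\infty\}$ we set
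\[
f(s)\equiv\log M(s),\qquad h(s)\equiv s^2f''(s).
\]

\subsection{Strong large deviations}
For $\vt>0$ with $\vt W_1,\dots,\vt W_n\in\mathcal O$, let
\begin{equation}
\Lambda_n(\vt)\equiv\sum_{j=1}^nf(\vt W_j),\qquad
\tau_n(\vt)^2\equiv\vt^2\Lambda_n''(\vt)=\sum_{j=1}^nh(\vt W_j).
\end{equation}
We call $\vt$ the \emph{tilt} of the \emph{level} $x=\Lambda_n'(\vt)$, and $\tau_n^2$ the \emph{tilted variance}. Once some weight is nonzero, levels and tilts determine each other. With $\Lambda_n^*(x)\equiv\vt x-\Lambda_n(\vt)$, define $R_n=R_n(\vt)$ by
\begin{equation}\label{defR}
\P(S_n\ge x|\WW)=\frac{\exp(-\Lambda_n^*(x))}{\sqrt{2\pi}\,\tau_n(\vt)}\,R_n(\vt).
\end{equation}
The strong large deviation formula, which goes back to Bahadur and Ranga Rao \cite{BR}, is the assertion that $R_n\to1$. The following conditional version was derived from a criterion of Chaganty and Sethuraman \cite{CS}.

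\begin{theorem}[Bovier and Mayer \cite{BM}]\label{BMthm}
Suppose that
\begin{enumerate}[(i)]
\item $Z$ has a density, or $Z$ is lattice valued and the law of $W$ dominates a positive multiple of Lebesgue measure on some interval;
\item $\mathcal O=\R$;
\item $f(\vt W)$ and $Wf'(\vt W)$ are integrable for every $\vt$;
\item $W^2f''(\vt W)$ has an integrable majorant not depending on $\vt$.
\end{enumerate}
Fix $\vt_*>0$. Then, almost surely, $R_n\to1$ at the levels $x=an$, for every $a$ with $\E W\,\E Z<a<\E[Wf'(\vt_*W)]$.
\end{theorem}

\subsection{Bounded tilts}
Let $d$ be the largest positive number such that $W_1(Z_1-Z_2)\in d\Z$ almost surely, and put $d=0$ if there is none. If $d>0$, then $Z$ is lattice valued. In that case we fix an atom $z_0$ of $Z$ and define $\rho_n(\vt)\in[0,d)$ by $\Lambda_n'(\vt)+\rho_n(\vt)\in z_0\sum_{j\le n}W_j+d\Z$.

\begin{theorem}\label{bulk}
Let the weights be stationary and ergodic. Let $K\subset(0,\infty)$ be a compact interval of positive length such that, almost surely, $\vt W\in\mathcal O$ for all $\vt\in K$. Assume that $\E\sup_{\vt\in K}h(\vt W)<\infty$. Then, almost surely and uniformly in $\vt\in K$,
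\begin{equation}
R_n(\vt)=o(1)+\begin{cases}1,&d=0,\\[2pt]
\dfrac{\vt d\,e^{-\vt\rho_n(\vt)}}{1-e^{-\vt d}},&d>0.\end{cases}
\end{equation}
In particular, $R_n\to1$ uniformly on $K$ if and only if $d=0$.
\end{theorem}

\begin{remark}
This contains Theorem \ref{BMthm}. Condition (i) implies $d=0$, (iv) gives the integrability, and (iii) with the law of large numbers places the tilt of $an$ in a compact subset of $(0,\infty)$.
\end{remark}

\subsection{The whole range for bounded summands}
One always has $R_n\le\sqrt{2\pi}\,\tau_n$, and even for Gaussian $Z$ the formula requires $\tau_n\to\infty$; see \eqref{tilt}. We therefore put
\[
V(\vt)\equiv\E h(\vt W),\qquad\text{so that}\qquad \E\tau_n(\vt)^2=nV(\vt),
\]
and ask when $nV(\vt)\to\infty$ is sufficient.

\begin{assumption}\label{edge}
$Z$ is bounded, and there is $C_0$ such that the endpoints $z_-<z_+$ of its support satisfy $\P(|Z-z_\pm|\le2u)\le C_0\P(|Z-z_\pm|\le u)$ for all $u>0$.
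\end{assumption}

Every finitely-valued $Z$ satisfies this, as do the beta and Cantor distributions. The assumption implies that $h$ is bounded, so that $V$ is finite for all weights.

\begin{theorem}\label{whole}
Let Assumption \ref{edge} hold and let the weights be i.i.d., with no moment or smoothness condition. The following are equivalent.
\begin{enumerate}[(a)]
\item $\sup_{\vt>0}V(\vt)/V(2\vt)<\infty$.
\item $R_n(\vt_n)\to1$ in probability for every deterministic sequence $\vt_n>0$ with $nV(\vt_n)\to\infty$.
\end{enumerate}
If $Z$ takes finitely many values, they are also equivalent to
\begin{enumerate}
\item[(c)] $\E[W^2;|W|\le2u]\le C\,\E[W^2;|W|\le u]$ for some $C$ and all $u>0$.
\end{enumerate}
If (a) holds and $T_n\to\infty$, then almost surely $R_n\to1$ uniformly on
\begin{equation}\label{asrange}
\{\vt>0:\ nV(\vt)\ge T_n\log(n+|\log\vt|)\}.
\end{equation}
If (a) fails, there is a sequence as in (b) such that $R_n(\vt_n)\to\infty$ in probability along a subsequence.
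\end{theorem}

Condition (c) does not involve $Z$, and it fails for weights that are bounded away from zero. For regular weights the next theorem gives the exact range in both situations. For $W\ge0$, write $\bar S_n\equiv\E Z\sum_{j\le n}W_j$ and $S_n^*\equiv z_+\sum_{j\le n}W_j$ for the conditional mean and the conditional maximum of $S_n$.

\begin{theorem}\label{exact}
Let $Z$ take finitely many values. Let the weights be i.i.d.\ with $W\ge w_0\ge0$ and $\E W^2<\infty$. Assume that, for some $\beta,\eta>0$, the law of $W$ has on $[w_0,w_0+\eta]$ a density lying between two positive multiples of $(w-w_0)^{\beta-1}$. Let $u_n,y_n$ be positive deterministic sequences of order $o(n)$. Then $R_n\to1$ in probability, uniformly over the levels in
\[
J_n\equiv[\bar S_n+u_n,\ S_n^*-y_n],
\]
if and only if
\begin{equation}\label{thresholds}
\frac{u_n}{\sqrt n}\to\infty\qquad\text{and}\qquad
\begin{cases}n^{1/\beta}y_n\to\infty,&\text{if }w_0=0,\\
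y_n/\log^2n\to\infty,&\text{if }w_0>0.\end{cases}
\end{equation}
If $w_0>0$ and \eqref{thresholds} holds, the convergence is almost sure.
\end{theorem}

\begin{remark}
The scale $\log^2n$ has a simple origin. At the level $S_n^*-y$, with $y$ a power of $\log n$, the number of summands below their maximum is of order $y$. Their weights lie within about $1/\log n$ of $w_0$. So $S_n^*-S_n$ lies within about $\sqrt y/\log n$ of the lattice $w_0\Z$, even if $W$ has a smooth density.
\end{remark}

\subsection{Summands with exponential tails}
It is noted in \cite{BM} that exponentially distributed summands cause difficulties, because $\vt W_j$ may leave $\mathcal O$. In the setting below every level above the mean still has a tilt, but the formula undergoes a transition.

\begin{theorem}\label{cond}
Let $Z\ge0$, and let $e^z\P(Z\ge z)$ be regularly varying at infinity with index $\gamma-1$, where $\gamma>0$. Let the weights be i.i.d.\ and nonnegative, and put $\vt_c\equiv1/\operatorname{ess\,sup}W\in[0,\infty)$. Assume that $v\mapsto\P(1/W\le v)^r$ is Lipschitz on $(-\infty,\vt_c+\eta]$ for some $r\in(0,1)$ and $\eta>0$. Then $a_c\equiv\E[Wf'(\vt_cW)]$ is finite, and almost surely the following hold.
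\begin{enumerate}[(1)]
\item $R_n\to1$, uniformly for $x/n$ in compact subsets of $(\E W\,\E Z,a_c)$.
\item For every $\e>0$, uniformly for $x/n\in[a_c+\e,\infty)$,
\begin{equation}
R_n\to\kappa_\gamma\equiv\frac{\sqrt{2\pi}\,\gamma^{\gamma-1/2}e^{-\gamma}}{\Gamma(\gamma)}<1.
\end{equation}
\end{enumerate}
\end{theorem}

For unbounded weights the interval in (1) is empty. The proofs of Theorems \ref{bulk}, \ref{whole}, \ref{exact} and \ref{cond} occupy Sections \ref{s3}--\ref{s6}.

\begin{remark}
Two questions are left open. When (a) fails, we find the exact range only in the setting of Theorem \ref{exact}. In Theorem \ref{cond} we do not treat the critical window $x/n\to a_c$.
\end{remark}

\subsection{Examples}
\begin{enumerate}
\item Let $Z$ be binomial. Weights with the two values $1$ and $\sqrt2$ have $d=0$, so Theorem \ref{bulk} applies. Condition (c) holds for Gaussian weights, for Cauchy weights, which have no mean, and for the discrete weights $2^{-N}$ with $N$ geometric. It fails for log-normal weights.
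\item Let $Z$ be uniform on $\{-1,1\}$. If $W$ is uniform on $[0,1]$, the threshold for $y_n$ in Theorem \ref{exact} is $1/n$. If $W$ is uniform on $[1,2]$, it is $\log^2n$. In both cases Theorem \ref{BMthm} stops at distance of order $n$ from $S_n^*$.
\item The condition on $W$ in Theorem \ref{cond} holds for exponential and log-normal weights, for Pareto weights with finite mean, and for beta weights whose density vanishes at $1$.
\end{enumerate}

\subsection{Related results}
Conditional large deviations on the logarithmic scale are due to Comets \cite{C}; refinements at a fixed level are presented by Dembo and Kontoyiannis \cite{DK}. Local limit theorems in ergodic environments are known for bounded functionals of Markov chains \cite{DS,HPW}, and \cite{DS} also treats large deviations. In view of these, Theorem \ref{bulk} is the expected statement, and its proof follows the method of Stone \cite{St}. A conditional Lugannani--Rice formula is proved in \cite{NRK}. Concetti and Franchini \cite{CF} apply Theorem \ref{BMthm} to finitely-valued spins, for bounded tilts.

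For constant weights, estimates uniform in the level go back to H\"oglund \cite{H}. Conditions like Assumption \ref{edge} come from the theory of small deviations of series with deterministic weights; see Lifshits \cite{L} and Rozovsky \cite{R}. The idea that scaling properties of a Laplace exponent control the tilted law is familiar for subordinators \cite{JP,GLT}, and it underlies Lemma \ref{det}. To our knowledge, the characterisation in Theorem \ref{whole} and the thresholds in Theorem \ref{exact} are new.

The constant $\kappa_\gamma$ is the classical error of the saddlepoint approximation to a gamma density \cite{D}. It appears in Theorem \ref{cond} because the summand with the largest weight carries the excess. Condensation of this kind was studied for disordered zero-range processes by Mailler, M\"orters and Ueltschi \cite{MMU}.

\section{Applications}

\subsection{T-cell activation}
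In the model of \cite{ZBH}, as discussed in \cite{BM}, $Z$ is binomial and $W=\xi e^{-\xi}$, where $1/\xi$ is exponential or log-normal. Let $p$ be the density of $\xi$ and let $y(w)$ be the large solution of $ye^{-y}=w$. As $w\downarrow0$, the density of $W$ is $(1+o(1))p(y(w))/w+O(1)$. Since $p(y+t)/p(y)\to1$ locally uniformly in $t$ as $y\to\infty$, this density is regularly varying with index $-1$. Hence $\E[W^2;W\le u]$ is regularly varying at $0$, and (c) holds because $W$ is bounded. The approximation of the activation probability is therefore valid uniformly on \eqref{asrange}, which includes thresholds at distance $o(n)$ from the mean and from the maximal signal.

\subsection{Portfolio losses}
In \cite{DDD} the weights are default indicators. Theorem \ref{cond} allows continuously distributed exposures. For instance, let the losses $Z_j$ be standard exponential and let $W$ have density $2(1-w)$ on $[0,1]$. Then $f'(s)=1/(1-s)$ and $a_c=1$. At the level $an$, the ratio $R_n$ tends to $1$ for $1/3<a<1$ and to $\sqrt{2\pi}/e$ for $a>1$.

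\section{Proof of Theorem \ref{bulk}}\label{s3}

We begin with notation used in all the proofs. The letters $c,C$ denote positive constants independent of $n$ and of the tilt, and $A\asymp B$ means $cB\le A\le CB$. To prove uniform convergence we fix the weights and take an arbitrary sequence of admissible tilts $\vt=\vt_n$, passing to subsequences when convenient.

Let $\P_s(dz)\equiv e^{sz-f(s)}\P(Z\in dz)$, and let $\phi_s$ be the characteristic function of $s(Z-f'(s))$ under $\P_s$. Put $s_j\equiv\vt W_j$. Under $\tP$, let the $Z_j$ be independent with laws $\P_{s_j}$, and set
\[
Y_j\equiv s_j(Z_j-f'(s_j)),\qquad Y\equiv\sum_{j\le n}Y_j=\vt(S_n-x).
\]
Then $Y$ is centred and has variance $\tau^2\equiv\tau_n(\vt)^2$. With $\chi(y)\equiv e^{-y}\mathbf 1_{\{y\ge0\}}$, a change of measure in \eqref{defR} gives
\begin{equation}\label{tilt}
R_n(\vt)=\sqrt{2\pi}\,\tau\,\tE\chi(Y).
\end{equation}
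The characteristic function $\Phi$ of $Y$ satisfies
\begin{equation}\label{cf}
|\Phi(t)|\le\exp\Big(-\frac12\sum_{j\le n}\big(1-|\phi_{s_j}(t)|^2\big)\Big).
\end{equation}
Here $1-|\phi_s(t)|^2=\E_s[1-\cos(ts(Z-Z'))]$, where $Z,Z'$ are independent with law $\P_s$.

\begin{lemma}\label{llt}
Suppose that $\tau\to\infty$, that $Y/\tau$ converges in law to $N(0,1)$, and that for every $T>0$
\begin{equation}\label{minor}
\lim_{A\to\infty}\limsup_{n\to\infty}\ \tau\int_{A/\tau\le|t|\le T}|\Phi(t)|\,dt=0.
\end{equation}
Then $R_n\to1$. Condition \eqref{minor} holds if $|\Phi(t)|\le e^{-c_T\tau^2t^2}$ for $|t|\le T$ and large $n$.
\end{lemma}

\begin{proof}
Let $u$ be continuous and integrable, with $\hat u(t)=\int e^{-ity}u(y)\,dy$ vanishing outside $[-T,T]$. Split the following integral at $|v|=A$ and use the two hypotheses:
\[
\sqrt{2\pi}\,\tau\,\tE u(Y)=\frac1{\sqrt{2\pi}}\int\hat u(v/\tau)\Phi(v/\tau)\,dv\to\hat u(0)=\int u.
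\]
By \cite{GV}, for each $T$ there are such functions with $u_-\le\chi\le u_+$ and $\int(u_+-u_-)\le C/T$. Since $\int\chi=1$, the claim follows from \eqref{tilt} on letting $T\to\infty$. The last assertion is immediate.
\end{proof}

We also use the ergodic theorem in a space of continuous functions \cite[Section 4.2]{K}. If $\psi(p,w)$ is continuous in $p$ on a compact metric space and $\E\sup_p|\psi(p,W)|<\infty$, then almost surely
\begin{equation}\label{ulln}
\frac1n\sum_{j\le n}\psi(p,W_j)\to\E\psi(p,W)\quad\text{uniformly in }p,
\end{equation}
and the limit is continuous.

\begin{proof}[Proof of Theorem \ref{bulk}]
For $\vt\in K$, $|t|\le T$, $\e\in[0,1]$ and $s=\vt w$, define
\begin{align*}
\psi_1(\vt,t,w)&\equiv t^{-2}(1-|\phi_s(t)|^2),\qquad \psi_1(\vt,0,w)\equiv h(s),\\
\psi_2(\vt,\e,w)&\equiv\E_s\big[s^2(Z-f'(s))^2\min\{1,\e|s(Z-f'(s))|\}\big].
\end{align*}
Both functions lie between $0$ and $h(s)$, and they are continuous in the parameters by dominated convergence. We fix weights for which \eqref{ulln} holds for both, for all integers $T$.

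Taking $t=0$ shows that $\tau^2\asymp n$ on $K$. Since $\psi_2$ vanishes at $\e=0$, we have $n^{-1}\sum_j\psi_2(\vt,n^{-1/2},W_j)\to0$ uniformly on $K$. This implies Lindeberg's condition, so $Y/\tau$ is asymptotically standard normal.

The limit $\E\psi_1(\vt,t,W)$ vanishes only if $t\ne0$ and $t\vt W_1(Z_1-Z_2)\in2\pi\Z$ almost surely. If $d=0$, it is thus bounded below on $K\times[-T,T]$. Then \eqref{cf} gives $|\Phi(t)|\le e^{-c_Tnt^2}$ for $|t|\le T$, and Lemma \ref{llt} applies.

If $d>0$, the same bound holds for $|t|\le\pi/(\vt d)$. The variable $Y$ takes values in $\vt(\rho_n+d\Z)$, and for $y$ in this set
\[
\tP(Y=y)=\frac{\vt d}{2\pi}\int_{|t|\le\pi/(\vt d)}e^{-ity}\Phi(t)\,dt.
\]
Hence $\sqrt{2\pi}\,\tau\tP(Y=y)$ is bounded uniformly in $y$, and it equals $\vt d+o(1)$ for bounded $y$. Summing against $\chi(y)$ gives the stated formula. Finally, the interval $\Lambda_n'(K)$ has length of order $n$, so it contains levels with $\rho_n=0$. At these levels $R_n$ stays away from $1$.
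\end{proof}

\section{Proof of Theorem \ref{whole}}\label{s4}

Put $X=X_s\equiv|s|\,|Z-z_\pm|$, where $\pm$ is the sign of $s$, and $X_0\equiv0$. With $L(s)\equiv\E e^{-X}$, the law $\P_s$ has density $e^{-X}/L(s)$, and $s(Z-f'(s))=\E_sX-X$.

\begin{lemma}\label{one}
Under Assumption \ref{edge} there is $p>0$ such that, uniformly in $s\in\R$ and $\lambda\ge1$,
\begin{gather}
\P_s\big(|X-v|\ge v/2,\ X\le\delta\big)\ge c_\delta\quad\text{for }\delta\in(0,\infty]\text{ and real }v\in(0,\delta],\label{e1}\\
h(s)\asymp\E_sX^2\le C,\qquad h(s/2)\asymp\E_s[X^2e^{X/2}],\label{e2}\\
c\,\E_s[X^2e^{-(\lambda-1)X}]\le h(\lambda s)\le C\lambda^p\,\E_s[X^2e^{-(\lambda-1)X}].\label{e3}
\end{gather}
\end{lemma}

\begin{proof}
With $q=\log_2C_0$ we have $\P(X\le\lambda u)\le C_0\lambda^q\P(X\le u)$. Since $L(s)=\int_0^\infty e^{-u}\P(X\le u)\,du$, it follows that
\begin{equation}\label{Ld}
1\le L(s)/L(\lambda s)\le C_0\lambda^q
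\end{equation}
and that $L(s)\le C_\delta\P(X\le\delta)$. The latter shows that $\P_s(X\le\delta)$ is bounded below, uniformly in $s$. Moreover,
\[
\P_s(v/2<X<3v/2)\le e^{-v/2}\,\P(X\le2v)/L(s)\le C_0^2\,\P_s(X\le v/2).
\]
The event in \eqref{e1} contains $\{X\le v/2\}$, so its probability is at least $\P_s(X\le\delta)/(1+C_0^2)$. This proves \eqref{e1}.

Let $X'$ be an independent copy of $X$. Conditioning on $X'$ and using \eqref{e1} with $v=X'$ gives
\begin{equation}\label{sym}
\E_s[(X-X')^2;\,X,X'\le\delta]\ge\tfrac14c_\delta\,\E_s[X^2;X\le\delta].
\end{equation}
For $\delta=\infty$ this yields $h(s)\asymp\E_sX^2$. The latter is bounded, because $\E_se^{X/2}=L(s/2)/L(s)\le C$. The remaining claims follow from \eqref{Ld} and the identity
\[
\E_{\lambda s}X_{\lambda s}^2=\lambda^2\frac{L(s)}{L(\lambda s)}\E_s[X_s^2e^{-(\lambda-1)X_s}],
\]
which is valid for all $\lambda>0$.
\end{proof}

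The next lemma is deterministic.

\begin{lemma}\label{det}
Let Assumption \ref{edge} hold, and fix the weights and a sequence of tilts $\vt=\vt_n$. Suppose that $\tau\to\infty$, that $\tau_n(\vt/2)=O(\tau)$, and that for some $B<\infty$
\[
\liminf_{n\to\infty}\tau_n(2^m\vt)^2/\tau^2\ge B^{-m}\qquad\text{for all }m\ge1.
\]
Then $R_n(\vt)\to1$.
\end{lemma}

\begin{proof}
By \eqref{e2},
\[
\sum_j\tE|Y_j|^3\le8\sum_j\E_{s_j}X^3\le C\tau_n(\vt/2)^2=o(\tau^3).
\]
So $Y/\tau$ is asymptotically standard normal, by Lyapunov's theorem.

Fix $T$, and let $\delta=1/T$ and $\Sigma\equiv\sum_j\E_{s_j}[X^2;X\le\delta]$. By \eqref{e2} and \eqref{e3},
\[
\tau_n(2^m\vt)^2\le C2^{mp}\big(\Sigma+e^{-(2^m-1)\delta}\tau^2\big).
\]
Choose $m$ so large that $C2^{mp}e^{-(2^m-1)\delta}\le B^{-m}/2$. Then $\liminf\Sigma/\tau^2>0$. Since $1-\cos u\ge u^2/3$ for $|u|\le1$, \eqref{sym} gives
\[
\sum_j(1-|\phi_{s_j}(t)|^2)\ge c_\delta t^2\Sigma/12\qquad\text{for }|t|\le T.
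\]
Now apply \eqref{cf} and Lemma \ref{llt}.
\end{proof}

\begin{lemma}\label{unif}
Let Assumption \ref{edge} and (a) hold. For deterministic sets $\Theta_n\subset(0,\infty)$, let $\mathcal K_n$ be the set of $k\in\Z$ such that $[2^k,2^{k+1})$ meets $\Theta_n$, and put
\[
p_n(\e)\equiv\sum_{k\in\mathcal K_n}\exp(-\e nV(2^k)).
\]
If $p_n(\e)\to0$ for every $\e>0$, then $\sup_{\Theta_n}|R_n-1|\to0$ in probability. If $p_n(\e)=O(n^{-2})$ for every $\e>0$, the convergence is almost sure.
\end{lemma}

\begin{proof}
By \eqref{e2} and \eqref{e3},
\begin{equation}\label{mono}
h(\lambda s)\le Ch(s)\qquad\text{for }1\le\lambda\le2.
\end{equation}
Together with (a), this gives $V(\lambda\vt)\asymp V(\vt)$ for $1\le\lambda\le2$.

Let $\Omega_{n,m}$ be the event that $\frac12nV(2^l)\le\tau_n(2^l)^2\le2nV(2^l)$ for all integers $l$ within distance $m+1$ of $\mathcal K_n$. As $h$ is bounded and nonnegative, Chernoff's bound shows that a given $l$ violates this with probability at most $2e^{-cnV(2^l)}$. Hence, for some $\e_m>0$,
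\[
\P(\Omega_{n,m}^c)\le2(2m+3)\,p_n(\e_m).
\]
On $\Omega_{n,m}$, apply \eqref{mono} at the two powers of $2$ adjacent to $2^i\vt$. This gives
\[
\tau_n(2^i\vt)^2\asymp nV(2^i\vt)\qquad\text{for }\vt\in\Theta_n,\ |i|\le m,
\]
with constants independent of $m$. Also, $p_n(1)\to0$ implies $\inf_{\Theta_n}nV\to\infty$.

Consider weights for which, for each $m$, the event $\Omega_{n,m}$ occurs for all large $n$. By (a), Lemma \ref{det} then applies to every sequence $\vt_n\in\Theta_n$. The Borel--Cantelli lemma gives the second assertion. For the first, a diagonal argument extracts from any subsequence a further one along which $\P(\Omega_{n,m}^c)$ is summable for every $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{whole}]
\emph{Sufficiency of (a).} Lemma \ref{unif} with $\Theta_n=\{\vt_n\}$ gives (b). For the set \eqref{asrange} we have
\[
p_n(\e)\le\sum_{k\in\Z}(n+|k|)^{-c\e T_n}=O(n^{-2}),
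\]
which gives the almost sure statement.

\emph{Necessity of (a).} We first show that, for all weights and tilts with $\tau>0$,
\begin{equation}\label{pos}
\tP(Y>0)\ge c.
\end{equation}
Let $b\equiv\tE|Y|>0$. By Jensen's inequality, every subsum of the $Y_j$ has absolute first moment at most $b$. By \eqref{e1} with $v=\E_{s_j}X$ and $\delta=\infty$,
\[
Y_j\le\E_{s_j}X\le C\,\tE|Y_j|\le Cb.
\]
By Doob's inequality, the partial sums started at any given index reach $2b$ with probability at most $1/2$. When they first do so, they are at most $(2+C)b$. Restarting at these successive times gives $\tP(Y\ge m(2+C)b)\le2^{-m}$ for all $m\ge1$. Thus $\tE(Y^+)^2\le C'b^2$. Since $\tE Y^+=b/2$, the Cauchy--Schwarz inequality yields \eqref{pos}.

By \eqref{tilt}, \eqref{pos} and Markov's inequality,
\begin{equation}\label{lower}
R_n\ge\sqrt{2\pi}\,\tau e^{-1}\,\tP(0<Y\le1)\ge\sqrt{2\pi}\,\tau e^{-1}(c-b).
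\end{equation}

Now suppose that $V(2\theta_k)/V(\theta_k)\to0$ for some sequence $\theta_k>0$. Put $\eta_k\equiv\E\,\E_{\theta_kW}[X^2\wedge X]>0$. For $A\ge1$ and $v\ge0$ we have $v^2\wedge v\le e^Av^2e^{-v}+v^2/A$. Lemma \ref{one} therefore gives
\[
\eta_k\le Ce^AV(2\theta_k)+CV(\theta_k)/A,
\]
so that $\eta_k=o(V(\theta_k))$. Let $n_k\equiv\lceil(\eta_kV(\theta_k))^{-1/2}\rceil$. As $V$ is bounded,
\[
n_k\to\infty,\qquad n_kV(\theta_k)\to\infty,\qquad n_k\eta_k\to0.
\]
We may assume that $n_k$ is strictly increasing. Set $\vt_{n_k}=\theta_k$, and $\vt_n=1$ for all other $n$.

Along $n_k$, Chernoff's bound shows that $\tau\to\infty$ in probability. Splitting each $X$ according to whether $X\le1$ gives $b\le\sqrt\zeta+2\zeta$, where $\zeta\equiv\sum_j\E_{s_j}[X^2\wedge X]$ has expectation $n_k\eta_k$. So $b\to0$ in probability, and \eqref{lower} shows that $R_{n_k}(\theta_k)\to\infty$ in probability.

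\emph{Equivalence with (c).} Let $d_1$ and $d_2$ be the smallest and largest distances between distinct values of $Z$. Since $L\asymp1$, \eqref{e2} gives $cs^2e^{-d_2|s|}\le h(s)\le Cs^2e^{-d_1|s|}$. With $\widehat G(\vt)\equiv\E[W^2e^{-\vt|W|}]$, it follows that
\[
c\,\widehat G(d_2\vt)\le\vt^{-2}V(\vt)\le C\,\widehat G(d_1\vt).
\]
Hence (a) is equivalent to
\begin{equation}\label{Gd}
\widehat G(\vt)\le C\,\widehat G(2\vt)\qquad\text{for all }\vt>0.
\end{equation}
Indeed, \eqref{Gd} implies $V(\vt)\asymp\vt^2\widehat G(\vt)$, and so (a). Conversely, applying (a) $m$ times, with $2^md_1\ge2d_2$, gives $\widehat G(d_2\vt)\le C\widehat G(2d_2\vt)$.

The last step is a standard Tauberian argument \cite[Section 2.10]{BGT}. Let $G(u)\equiv\E[W^2;|W|\le u]$. Since $\widehat G(\vt)=\int_0^\infty e^{-v}G(v/\vt)\,dv$, (c) implies \eqref{Gd}. In the other direction, $\widehat G(\vt)\le G(A/\vt)+e^{-A/2}\widehat G(\vt/2)$. For a large fixed $A$, \eqref{Gd} thus gives
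\[
2G(A/\vt)\ge\widehat G(\vt)\ge e^{-2A}G(2A/\vt),
\]
which is (c).
\end{proof}

\section{Proof of Theorem \ref{exact}}\label{s5}

After rescaling $Z$, we may assume that its two largest values differ by $1$. Let $D\equiv z_+-Z$. Uniformly in $s\ge0$, and for $m=1,2,3$,
\begin{equation}\label{fin}
\begin{gathered}
\P_s(D=0)\asymp1,\qquad \P_s(D>1)\le Ce^{-(1+c)s},\\
\P_s(D=1)\asymp\E_sD^m\asymp f''(s)\asymp e^{-s}.
\end{gathered}
\end{equation}
The distance of the level from the maximum,
\[
\Delta_n(\vt)\equiv S_n^*-\Lambda_n'(\vt)\asymp\sum_jW_je^{-\vt W_j},
\]
is decreasing in $\vt$. Almost surely, $\Delta_n(0)\asymp\Delta_n(1)\asymp n$ for large $n$.

\begin{proof}[Proof of Theorem \ref{exact}]
\emph{Step 1: the lower end.} The function $f''$ is bounded and $\E W^2<\infty$. Hence, almost surely, $\sup_\vt\Lambda_n''(\vt)\le Cn$ for large $n$, and all levels in $J_n$ have tilt at least $cu_n/n$. By \eqref{ulln}, almost surely,
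\begin{equation}\label{small}
\Lambda_n''(\vt)\sim n\sigma^2\quad\text{whenever }\vt=\vt_n\to0,\qquad\sigma^2\equiv f''(0)\E W^2.
\end{equation}

Suppose that $u_n=O(\sqrt n)$ along a subsequence, and take $\vt=A/\sqrt n$ with $A$ large. The corresponding level is $\bar S_n+(1+o(1))A\sigma^2\sqrt n$, which lies in $J_n$. We have $\tau\to A\sigma$ and $\max_j|Y_j|\le C\vt\max_jW_j\to0$. So $Y$ converges in law to $N(0,A^2\sigma^2)$, and by \eqref{tilt}
\[
R_n\to\int_0^\infty e^{-v-v^2/(2A^2\sigma^2)}\,dv<1.
\]
The condition on $u_n$ is therefore necessary, and we assume it from now on.

\emph{Step 2: the case $w_0=0$.} By \eqref{fin},
\[
V(\vt)\asymp\min\{\vt^2,\vt^{-\beta}\},\qquad \E\Delta_n(\vt)\le Cn\vt^{-1-\beta}.
\]
In particular (a) holds. For $T_n\to\infty$ and $\Theta_n=[T_n/\sqrt n,\,n^{1/\beta}/T_n]$, we have
\[
p_n(\e)\le\sum_{i\ge0}\big(e^{-c\e4^iT_n^2}+e^{-c\e2^{\beta i}T_n^\beta}\big)\to0,
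\]
so Lemma \ref{unif} applies. Assume that $n^{1/\beta}y_n\to\infty$. Let $T_n$ grow so slowly that $T_n=o(u_n/\sqrt n)$ and $T_n^{1+\beta}=o(n^{1/\beta}y_n)$. Then $\E\Delta_n(n^{1/\beta}/T_n)=o(y_n)$. By Markov's inequality and Step 1, with probability tending to one all levels in $J_n$ have their tilt in $\Theta_n$. This proves sufficiency.

Conversely, let $y_n\le An^{-1/\beta}$ along a subsequence. With probability bounded away from zero, $\min_jW_j>y_n$ and the second largest value $S_n^*-\min_jW_j$ of $S_n$ is interior to $J_n$. At this level the left side of \eqref{defR} jumps by a factor of at least $1+\P(D=1)/\P(D=0)$, whereas $\Lambda_n^*$ and $\tau_n$ are continuous. On this event $\sup_{J_n}|R_n-1|\ge c$.

\emph{Step 3: estimates for $w_0>0$.} Let $F$ be the distribution function of $W$ and $F_n$ its empirical version. By the Dvoretzky--Kiefer--Wolfowitz inequality, almost surely $\|F_n-F\|_\infty\le n^{-1/3}$ for large $n$. Integration by parts then gives
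\begin{equation}\label{koksma}
\Big|\frac1n\sum_j\psi(W_j)-\E\psi(W)\Big|\le n^{-1/3}\,\mathrm{TV}(\psi),
\end{equation}
simultaneously for all $\psi$ of finite total variation $\mathrm{TV}(\psi)$ on $[w_0,\infty)$.

Apply this to $\psi(w)=w^mv^le^{-v}$, where $v=\vt(w-w_0)$, $0\le m\le3$ and $l\in\{0,2\}$. For $\vt\ge1$ we have $\mathrm{TV}(\psi)\le C$ and $\E\psi(W)\asymp\vt^{-\beta}$. Therefore, uniformly for $1\le\vt\le\log^2n$,
\begin{equation}\label{N}
\sum_jW_j^m(\vt(W_j-w_0))^le^{-\vt W_j}\asymp N\equiv n\vt^{-\beta}e^{-\vt w_0}.
\end{equation}
By \eqref{fin}, in the same range,
\begin{equation}\label{N2}
\Delta_n(\vt)\asymp\Lambda_n''(\vt)\asymp N,\qquad
|\Lambda_n'''(\vt)|\le\vt^{-3}\sum_j\tE|Y_j|^3\le CN.
\end{equation}
At $\vt=w_0^{-1}\log n$ we have $N\to0$. So, for large $n$, every level with $\Delta_n\ge1$ has tilt at most $w_0^{-1}\log n$.

\emph{Step 4: sufficiency for $w_0>0$.} Let $y_n/\log^2n\to\infty$, and let $\vt=\vt_n$ be the tilts of levels in $J_n$. We may assume that $\vt$ converges in $[0,\infty]$. If the limit is $0$, Lemma \ref{det} applies, by \eqref{small} and because $\sqrt n\,\vt\to\infty$. If the limit is finite and positive, Theorem \ref{bulk} applies, as $h$ is bounded and $d=0$.

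Let $\vt\to\infty$. By Step 3, $N/\vt^2\to\infty$ and $\tau\asymp\vt\sqrt N$, and Lyapunov's condition holds. It remains to check \eqref{minor}. By \eqref{fin},
\[
1-|\phi_s(t)|^2\ge ce^{-s}(1-\cos ts).
\]
We use \eqref{koksma} for $\psi(w)=(1-\cos t\vt w)\mathbf 1_{\{1\le\vt(w-w_0)\le2\}}$, which has $\mathrm{TV}(\psi)\le Ct^2\vt^2$. Put $\ell\equiv\vt w_0+3/2$. For $|t|\le T$,
\begin{align*}
\vt^\beta\,\E\psi(W)&\ge c\int_1^2\big(1-\cos t(\vt w_0+v)\big)\,dv\\
&=c\Big(1-\frac{\sin(t/2)}{t/2}\cos t\ell\Big)\ge c_T(t^2+\sin^2t\ell).
\end{align*}
The last step uses $2(1-ab)\ge(1-a^2)+(1-b^2)$. Since $\vt=O(\log n)$, the error in \eqref{koksma} is $o(\vt^{-\beta}t^2)$. Thus \eqref{cf} yields
\[
|\Phi(t)|\le\exp\big(-c_TN(t^2+\sin^2t\ell)\big),\qquad|t|\le T.
\]
For $m\in\Z$, on the interval $|t\ell-m\pi|\le\pi/2$ we have $|t|\ge|m|/\ell$ and $|\sin t\ell|\ge\frac2\pi|t\ell-m\pi|$. Integrating over these intervals and using $\tau\asymp\ell\sqrt N$, we obtain
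\[
\tau\int_{A/\tau\le|t|\le T}|\Phi(t)|\,dt\le C_T\Big(e^{-c_TA^2}+\sum_{m\ge1}e^{-c_Tm^2N/\ell^2}\Big).
\]
As $N/\ell^2\to\infty$, \eqref{minor} follows, and Lemma \ref{llt} applies. The exceptional null set does not depend on the sequence of tilts, so the convergence is almost sure and uniform.

\emph{Step 5: necessity for $w_0>0$.} Let $y_n\le A\log^2n$ along a subsequence, and let $\vt$ be the tilt of $x=S_n^*-2A\log^2n$. By Step 3, $N\asymp\log^2n$. Hence
\[
\vt\sim w_0^{-1}\log n,\qquad N\asymp\vt^2,\qquad\tau\asymp\vt^2.
\]
Let $t_1\equiv2\pi/(\vt w_0)$, so that $t_1s_j=2\pi+t_1\vt(W_j-w_0)$. By \eqref{fin},
\[
1-|\phi_{s_j}(t_1)|^2\le Ce^{-s_j}\big(t_1^2\vt^2(W_j-w_0)^2+e^{-c\vt w_0}\big).
\]
These terms tend to zero uniformly in $j$. By \eqref{N}, their sum is at most $CN(t_1^2+e^{-c\vt w_0})=O(1)$. Consequently
\begin{equation}\label{peak}
|\Phi(t_1)|\ge c.
\end{equation}

Suppose that $\sup_{J_n}|R_n-1|\to0$ along a further subsequence. Let $\mathcal E$ be a standard exponential variable independent of $Y$. The density of $Y-\mathcal E$ is
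\[
q(v)=\tE\chi(Y-v)=e^{v+\Lambda_n^*(x)}\,\P(S_n\ge x+v/\vt\,|\,\WW).
\]
Fix $u\in\R$. The level $x'=x+u\tau/\vt=x+O(\log n)$ lies in $J_n$. By \eqref{N2}, its tilt is $\vt'=\vt+O(N^{-1/2})$, and $\Lambda_n''=(1+o(1))\Lambda_n''(\vt)$ between $\vt$ and $\vt'$. The first two derivatives of $\Lambda_n^*$ are the tilt and $1/\Lambda_n''$. Therefore
\[
\Lambda_n^*(x')=\Lambda_n^*(x)+u\tau+u^2/2+o(1),\qquad\tau_n(\vt')\sim\tau.
\]
Now \eqref{defR} at $x'$ gives $\tau q(u\tau)\to e^{-u^2/2}/\sqrt{2\pi}$. By Scheff\'e's lemma this convergence holds in $L^1(du)$, and so
\[
\sup_{t\in\R}\Big|\frac{\Phi(t)}{1+it}-e^{-\tau^2t^2/2}\Big|\to0.
\]
Since $t_1\to0$ and $\tau t_1\to\infty$, this contradicts \eqref{peak}. Thus, along the original subsequence, $\liminf\sup_{J_n}|R_n-1|>0$ almost surely. This rules out convergence in probability.
\end{proof}

\section{Proof of Theorem \ref{cond}}\label{s6}

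Let $H(z)\equiv e^z\P(Z\ge z)$, so that $M(s)=1+s\int_0^\infty e^{-(1-s)z}H(z)\,dz$. Karamata's Abelian theorem for Laplace transforms \cite[Section 1.7]{BGT} gives, for integers $p\ge0$,
\begin{equation}\label{kar}
M^{(p)}(s)\sim\Gamma(\gamma+p)(1-s)^{-p-1}H\big(\tfrac1{1-s}\big),\qquad s\uparrow1.
\end{equation}
Hence $f'(s)\sim\gamma/(1-s)$ and $f''(s)\sim\gamma/(1-s)^2$. By continuity, $\E_sZ^p\asymp(1-s)^{-p}$ and $f''(s)\asymp(1-s)^{-2}$ on $[0,1)$. With $B_j\equiv1/W_j\in(0,\infty]$ and $x_j\equiv W_jf'(\vt W_j)$, we obtain, for $0<\vt<\min_jB_j$,
\begin{equation}\label{xj}
x_j\asymp\frac1{B_j-\vt},\qquad h(s_j)\asymp(\vt x_j)^2,\qquad\tE|Y_j|^p\le C_p(\vt x_j)^p.
\end{equation}
The level is $x=\sum_jx_j$, and it tends to infinity as $\vt\uparrow\min_jB_j$.

We may write $B_j=Q(U_j)$, where the $U_j$ are i.i.d.\ uniform on $(0,1)$ and $Q$ is the quantile function of $1/W$, with $Q(0)\equiv\vt_c$. The Lipschitz assumption gives $u_0>0$ such that
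\begin{equation}\label{Q}
Q(u')-Q(u)\ge c\big((u')^r-u^r\big)\qquad\text{for }0\le u\le u'\le u_0.
\end{equation}
In particular, $a_c\le C\,\E U_1^{-r}<\infty$. As $f'\ge\E Z>0$ on $[0,1)$, also $\E W<\infty$. For each $n$, we use the subscript $(j)$ for the index of the $j$th smallest of $U_1,\dots,U_n$.

\begin{lemma}\label{rest}
Let $\alpha\equiv(1-r)/5$. Almost surely, for large $n$ and uniformly in $0<\vt<B_{(1)}$,
\[
\max_{j\ge2}x_{(j)}\le Cn^{1-2\alpha},\qquad\sum_{j\ge2}x_{(j)}\le n(a_c+o(1)).
\]
\end{lemma}

\begin{proof}
By Chernoff's bound and the Borel--Cantelli lemma, for large $n$ we have $U_{(2)}\le n^{\alpha-1}$, and at most $4n^\alpha$ of $U_1,\dots,U_n$ are below $2n^{\alpha-1}$. For $N=2^m$, the probability that two of $U_1,\dots,U_{2N}$ are below $N^{\alpha-1}$ and within $N^{-1-2\alpha}$ of each other is at most $4N^{-\alpha}$. This is summable in $m$, so $U_{(2)}-U_{(1)}\ge n^{-1-2\alpha}$ for large $n$. By \eqref{Q},
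\[
B_{(2)}-B_{(1)}\ge c\,U_{(2)}^{r-1}(U_{(2)}-U_{(1)})\ge cn^{-r-3\alpha}=cn^{2\alpha-1}.
\]
With \eqref{xj}, this proves the first bound.

For the second, fix $\delta\in(0,u_0)$ and $\theta\in(\vt_c,Q(\delta))$, and split the indices other than $(1)$ into three groups. Those with $U_j\le2n^{\alpha-1}$ contribute $O(n^{1-\alpha})$. If $2n^{\alpha-1}<U_j\le\delta$, then $U_j\ge2U_{(1)}$, and \eqref{Q} gives $x_j\le CU_j^{-r}$. If $U_j>\delta$, then $x_j\le W_jf'(\theta W_j)$, since $\vt<B_{(1)}<\theta$ for large $n$; this majorant is bounded. By the law of large numbers,
\[
\limsup_{n\to\infty}\,\sup_\vt\frac1n\sum_{j\ge2}x_{(j)}\le C\delta^{1-r}+\E[Wf'(\theta W);U_1>\delta].
\]
Let $\theta\downarrow\vt_c$ and then $\delta\downarrow0$, along sequences.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cond}]
For (1) we may assume $\vt_c>0$. The function $\E[Wf'(\vt W)]$ increases strictly and continuously from $\E W\,\E Z$ to $a_c$ on $[0,\vt_c)$. By the law of large numbers and monotonicity, the tilts in question eventually lie in a compact interval $K\subset(0,\vt_c)$. On $K$, the variable $\vt W$ is bounded away from $1$. Since $\P(Z\ge z+y)/\P(Z\ge z)\to e^{-y}$ for all $y$, the variable $Z$ is not lattice valued. So $d=0$, and Theorem \ref{bulk} applies.

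For (2), take levels $x\ge n(a_c+\e)$, and write $x_*\equiv x_{(1)}$, $s\equiv s_{(1)}$ and $Y'\equiv Y-Y_{(1)}$. Constants may now depend on $\e$. Lemma \ref{rest} gives, for large $n$,
\begin{equation}\label{dom}
x_*\ge\e n/2,\qquad\sum_{j\ge2}x_{(j)}^2\le Cn^{2-2\alpha}\le Cx_*^{2-2\alpha}.
\end{equation}
As $\E W<\infty$, we have $W_{(1)}=o(n)$, and hence $1-s\asymp W_{(1)}/x_*\to0$. By \eqref{xj} and \eqref{dom}, and because $\vt<B_{(1)}\to\vt_c$,
\begin{equation}\label{tau}
\tau\sim\sqrt{h(s)}\sim\frac{\sqrt\gamma}{1-s},\qquad\tau\asymp\vt x_*\le Cx_*.
\end{equation}
For an integer $p\ge4/\alpha$, the Marcinkiewicz--Zygmund and Minkowski inequalities give
\[
\tE|Y'|^p\le C_p\Big(\sum_{j\ge2}\vt^2x_{(j)}^2\Big)^{p/2}\le C_p(\tau x_*^{-\alpha})^p.
\]
Thus the event $|Y'|>\tau x_*^{-\alpha/2}$ has $\tP$-probability $O(x_*^{-2})=o(1/\tau)$. Since $\chi\le1$, it contributes $o(1)$ to \eqref{tilt}.

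Outside this event, $z\equiv f'(s)-Y'/s$ satisfies $(1-s)z\to\gamma$ uniformly. We have $Y=s(Z_{(1)}-z)$. Hence \eqref{kar} and the uniform convergence theorem for regularly varying functions yield
\[
\tE[\chi(Y)\,|\,Y']=\frac{e^{sz}\,\P(Z\ge z)}{M(s)}=\frac{e^{-(1-s)z}H(z)}{M(s)}\sim(1-s)\frac{\gamma^{\gamma-1}e^{-\gamma}}{\Gamma(\gamma)}.
\]
Inserting this and \eqref{tau} into \eqref{tilt} gives $R_n\to\kappa_\gamma$. The inequality $\kappa_\gamma<1$ is Stirling's lower bound for $\Gamma(\gamma)$.
\end{proof}

\end{document}
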